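# Preservation of Supermodularity in Parametric Optimization Problems with Polyhedral Constraints in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Hu and He proved that maximizing a concave supermodular function subject to $Ay=x$ gives a supermodular value function when $A$ is non-negative and has two rows. They asked what happens with more parameters. For any number of parameters, we characterize the polyhedral constraint sets under which every concave supermodular objective has a supermodular value function. After a reduction to a full-dimensional parameter set, the condition is a linear algebra test on the faces of codimension at most three. The number three is best possible, and for rational data the property can be decided in polynomial time. For the constraint $Ay=x$, we also determine all matrices that preserve supermodularity when the objective ranges over sums of concave supermodular terms on the cliques of a given graph. In that setting, when $A$ has full row rank, we give an exact criterion for a single pair of parameters to be complements.

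**Key words:** Supermodular value functions, polyhedral constraints, complements and substitutes, interaction graphs

## 1. Introduction

Supermodularity of a value function says that its parameters are complements, and many structural results on optimal policies rest on it. The classical way to obtain it is Theorem 2.7.6 of Topkis (1998), which needs the feasible pairs of parameters and decisions to form a sublattice. Resource constraints seldom have this form. Chen et al. (2013) removed the requirement for the problem

$$f(x)=\sup_y\{g(y): Ay=x\},\tag{1}$$

where $A$ is an $m\times n$ matrix and $g$ is concave and supermodular on a convex sublattice $D$. We put $g=-\infty$ outside $D$. Their main theorem gives the concavity and supermodularity of $f$ when $A\ge0$ and $m=2$. They showed that supermodularity can fail for $m=3$, and asked for conditions under which it holds with more than two parameters.

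We answer this question for the more general problem

$$f(x)=\sup_y\{g(y):(x,y)\in P\},\tag{2}$$

where $P\subset\mathbb R^m\times\mathbb R^n$ is any nonempty polyhedron. The set $D$ need not be polyhedral. Throughout, we consider only objectives for which $f$ never equals $+\infty$. Since $P$ is convex, $f$ is automatically concave. Call $P$ *preserving* if $f$ is supermodular for every concave supermodular $g$. There are three main results.

- Theorem 1 characterizes the preserving polyhedra. When the parameter set is full-dimensional, it suffices to examine two parameters and at most three binding inequalities at a time. The general case reduces to this one, which gives a polynomial algorithm for rational data.
- Theorem 2 returns to (1) and lets a graph specify which decisions may interact in the objective. It determines all non-negative matrices and graphs for which preservation holds, and Remark 3 covers arbitrary signs. The condition concerns triples of rows, so it is void for $m=2$.
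- Theorem 3 treats a single pair of parameters when $A$ has full row rank. Suppose, for instance, that only consecutive decisions interact and that the minors of $A$ of order $m-1$ are non-negative. Then $x_i$ and $x_j$ are complements when $i-j$ is odd and substitutes when it is even. For $m=2$ the condition on minors reads $A\ge0$.

We give two applications. The first concerns a firm that can expand several capacities within given ranges. The second is a production smoothing problem with a quota for each period.

The closest earlier work is Chen et al. (2021). They give necessary and sufficient conditions on a general constraint set for several classes of objectives, including concave supermodular ones. These are exchange conditions on pairs of feasible points, and they are made explicit for some classes of polyhedra. For linear programs, Long et al. (2024) give a necessary and sufficient condition for supermodularity, which for assemble-to-order systems becomes a condition on $2\times3$ submatrices. Granot and Veinott (1985) determine substitutes and complements in network flow problems with separable convex costs.

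Thus an abstract characterization was already available. The contribution of Theorem 1 is a finite test that applies to each individual polyhedron in every dimension and runs in polynomial time. To our knowledge no such test was known. Theorems 2 and 3 cover all interaction patterns between the separable and the unrestricted case, and we claim no novelty for their separable special cases.

Section 2 contains the theorems, Section 3 the applications, and Section 4 some open questions. The lemmas and Proposition 1 are proved in the appendix.

We use the following notation. A prime on a vector or matrix denotes transposition. We write $\vee$ and $\wedge$ for the componentwise maximum and minimum, $d^+=d\vee0$, and $d^-=(-d)\vee0$. A function with values in $\mathbb R\cup\{-\infty\}$ is *supermodular* if $f(x)+f(\tilde x)\le f(x\wedge\tilde x)+f(x\vee\tilde x)$ for all $x,\tilde x$. The set where it is finite is then a sublattice. A *linear sublattice* is a linear subspace that is a sublattice.

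For a convex set $C$, $\operatorname{ri}C$ is its relative interior and $\operatorname{dir}C$ is the linear space parallel to its affine hull. Faces of $P$ are nonempty and include $P$ itself. A face $F$ has *codimension* $\dim P-\dim F$, and we put $L_F=\operatorname{dir}F$. Let $\pi(x,y)=x$. For subspaces $L\subset\mathbb R^m\times\mathbb R^n$ and $V\subset\mathbb R^n$, define

$$L(V)=\{\xi:(\xi,\eta)\in L\text{ for some }\eta\in V\},$$

$$L^{ij}=\{(\xi_i,\xi_j,\eta):(\xi,\eta)\in L,\ \xi_k=0\text{ for all }k\ne i,j\}.$$

For standard facts on convex sets and polyhedra we refer to Rockafellar (1970) and Schrijver (1986).

Finally, let $G$ be a graph on $\{1,\dots,n\}$. The class $\mathcal C_G$ consists of the finite sums of concave supermodular functions, with values in $\mathbb R\cup\{-\infty\}$, each depending only on the variables in one clique of $G$. The complete graph gives all concave supermodular functions, and the edgeless graph gives the separable concave ones. We call $P$ *$G$-preserving* if $f$ is supermodular for every $g\in\mathcal C_G$. A *bundle* is a nonzero vector $u\ge0$ whose support is connected in $G$. A *$G$-subspace* is the span of a possibly empty family of bundles with disjoint supports.

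## 2. Main results

We begin with general polyhedra and unrestricted objectives. We then turn to problem (1) with an interaction graph, and end with examples.

**Definition 1.** A subspace $L\subset\mathbb R^2\times\mathbb R^n$ is *admissible* if it is of at least one of the following types.

(a) $\pi(L)$ is contained in a line spanned by a non-negative vector.

(b) $(\xi,0)\in L$ for some nonzero $\xi\ge0$.

(c) $L=\{(T\eta,\eta):\eta\in W\}$, where $W$ is a linear sublattice and $T$ is a $2\times n$ matrix with $T\ge0$ or $T\le0$.

In type (a) the two parameters cannot move in opposite directions. In type (b) some increase of the parameters has no effect on the constraints. Type (c) is, up to sign, the setting of Chen et al. (2013).

**Theorem 1.** *Let $P\subset\mathbb R^m\times\mathbb R^n$ be a nonempty polyhedron.*

*(a) Suppose $\pi(P)$ has an interior point. Then $P$ is preserving if and only if $L_F^{ij}$ is admissible for all $i<j$ and all faces $F$ of codimension at most three.*

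*(b) If $P$ is given by rational linear inequalities, one can decide in polynomial time whether $P$ is preserving. No assumption on $\pi(P)$ is needed for this.*

The proof uses several auxiliary statements. The first collects elementary facts.

**Lemma 1.** *(a) A subspace is a sublattice if and only if it is spanned by non-negative vectors with disjoint supports, and if and only if its orthogonal projection matrix is non-negative.*

*(b) A hyperplane $p^\perp$ is a sublattice if and only if $p_ip_j\le0$ for all $i\ne j$.*

*(c) If $C$ is a nonempty convex sublattice, then $\operatorname{dir}C$ is a sublattice.*

*(d) A convex subset of $\mathbb R^k_+\cup\mathbb R^k_-$ of dimension at least two lies in one of these two orthants.*

In particular, the only subspaces of $\mathbb R^2$ that are not sublattices are the lines spanned by a vector $\xi$ with $\xi_1\xi_2<0$. We call them *falling lines*.

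A *cell* of a polyhedral concave function $f$ is a nonempty set of the form $\arg\max_x\{f(x)-p'x\}$. Reading a property of $f$ from its cells is a familiar idea in discrete convex analysis (Murota 2003) and in the theory of demand types (Baldwin and Klemperer 2019).

**Lemma 2.** *A proper polyhedral concave function $f$ on $\mathbb R^m$ is supermodular if and only if $\operatorname{dir}\Gamma$ is a sublattice for every cell $\Gamma$. If the domain of $f$ has an interior point, it suffices to check the cells of dimension $m-1$.*

A *$G$-form* is a linear form $y_k$, or $y_k-\gamma y_l$ with $\gamma>0$ and $kl$ an edge of $G$. A *test function* is a finite sum $g(y)=\sum_t\phi_t(w_t'y)$ that tends to $-\infty$ as $\|y\|\to\infty$. Here each $w_t'y$ is a $G$-form, and each $\phi_t:\mathbb R\to\mathbb R$ is concave with finitely many linear pieces. Test functions belong to $\mathcal C_G$.

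**Lemma 3.** *If $g$ is a test function, then $f$ in (2) is a proper polyhedral concave function with domain $\pi(P)$. As $g$ ranges over the test functions, the spaces $\operatorname{dir}\Gamma$ for cells $\Gamma$ of $f$ are exactly the spaces $L_F(V)$, with $F$ a face of $P$ and $V$ a $G$-subspace.*

**Proposition 1.** *The following are equivalent: (i) $P$ is $G$-preserving; (ii) $f$ is supermodular for every test function; (iii) $L_F(V)$ is a sublattice for every face $F$ and every $G$-subspace $V$.*

Condition (iii) may involve infinitely many subspaces and exponentially many faces. For the complete graph, the next two lemmas remove these difficulties in turn.

**Lemma 4.** *A subspace $L\subset\mathbb R^2\times\mathbb R^n$ is admissible if and only if $L(V)$ is a sublattice for every linear sublattice $V$.*

**Lemma 5.** *Let $C\subset\mathbb R^2\times\mathbb R^n$ be a polyhedral cone with lineality space $L$, and suppose $\dim C\ge\dim L+4$. If every face of $C$ other than $L$ spans an admissible subspace, then $L$ is admissible.*

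*Proof of Theorem 1:* Take $G$ complete. By Lemma 1(a), the $G$-subspaces are the linear sublattices.

(a) Suppose $P$ is preserving. For every face $F$ and linear sublattice $V$, the space $L_F^{ij}(V)$ is the intersection of $L_F(V)$ with a coordinate plane. It is a sublattice by Proposition 1. So $L_F^{ij}$ is admissible by Lemma 4, whatever the codimension of $F$.

Now suppose that the stated condition holds but $P$ is not preserving. By Proposition 1 and Lemmas 1–3, some $L_F(V)$ is a hyperplane $p^\perp$ with $p_ip_j>0$ for some $i\ne j$. Relabel so that $\{i,j\}=\{1,2\}$. Put $\sigma(x,y)=(x_3,\dots,x_m)$, and call a face $F$ *transversal* if $\sigma(L_F)=\mathbb R^{m-2}$. The face just found is transversal because $p_1\neq0$. Also $L_F^{12}(V)$ is a falling line, so $L_F^{12}$ is not admissible.

Choose $F$ maximal among the transversal faces for which $L_F^{12}$ is not admissible. Its codimension is at least four. Every face $\tilde F\supsetneq F$ is transversal, so $L_{\tilde F}^{12}$ is admissible.

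Let $\hat C$ be the tangent cone of $P$ at a point of $\operatorname{ri}F$. Its lineality space is $L_F$, and its faces span the spaces $L_{\tilde F}$ with $\tilde F\supset F$. By transversality there is a subspace $Z\subset L_F$ complementary to $\ker\sigma$. Then

$$\hat C=C\oplus Z,\qquad C=\hat C\cap\ker\sigma .$$

Regard $C$ as a cone in $\mathbb R^2\times\mathbb R^n$. Its lineality space is $L_F^{12}$, and its other faces span the admissible spaces $L_{\tilde F}^{12}$. Moreover $\dim C-\dim L_F^{12}=\dim P-\dim F\ge4$. By Lemma 5, $L_F^{12}$ is admissible, a contradiction.

(b) Affine hulls of rational polyhedra can be computed in polynomial time by linear programming. If $P$ is preserving, then $\pi(P)$ is a sublattice, as $g=0$ shows. Hence so is $\operatorname{dir}\pi(P)$. We check this with Lemma 1(a) and reject if it fails.

Otherwise the columns of the projection matrix supply a non-negative basis with disjoint supports. Let $E$ be the matrix of this basis and fix $x^0\in\pi(P)$. The map $z\mapsto x^0+Ez$ is a lattice isomorphism onto the affine hull of $\pi(P)$. Substituting it for $x$ gives an equivalent problem with a full-dimensional parameter set. If at most one parameter remains, we accept.

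Every face of codimension at most three arises by turning at most three inequalities into equalities. We enumerate these choices and test each resulting nonempty face. Testing faces of higher codimension does no harm, because admissibility is necessary on all faces.

It remains to test a given $L$. Types (a) and (b) are recognized from $\pi(L)$ and $L(\{0\})$. Type (c) requires $L(\{0\})=\{0\}$, so that $L$ is the graph of a linear map $T$ on a subspace $W$. Let $\Pi_W$ be the projection matrix of $W$. By Lemma 1(a), type (c) holds exactly when $\Pi_W\ge0$ and the matrix $T\Pi_W$ is non-negative or non-positive. □

**Remark 1.** The main theorem of Chen et al. (2013) corresponds to an affine $P$ whose only face is of type (c). They also assert that the set of feasible parameters is closed. We do not, since this fails for $D=\{y:y_2\ge e^{y_1}\}$ and $Ay=(y_2,y_2)$.

**Remark 2.** Theorem 1 also settles the problem for objectives $g(x,y)$ that are jointly concave and supermodular. Add a copy of $x$ to the decision vector, together with the equations that make it equal to $x$.

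We now return to (1). Say that two disjoint sets of columns $K,\tilde K$ *distinguish* rows $i$ and $j$ of $A=[a_{ik}]$ if $a_{ik}a_{jl}\ne a_{il}a_{jk}$ for some $k\in K$ and $l\in\tilde K$. Let $S_i$ be the support of row $i$, viewed as a set of vertices of $G$. A path may consist of a single vertex.

**Theorem 2.** *Let $A$ be a non-negative $m\times n$ matrix. The constraint $Ay=x$ is $G$-preserving if and only if every set of three rows satisfies both conditions below.*

*(i) No two connected components of $G$ distinguish all three pairs of these rows.*

*(ii) Suppose the three rows are pairwise linearly independent on a component $K$. Then for each labeling $i,j,h$ of them, some single vertex meets all paths in $K$ from $S_i$ to $S_j\cup S_h$.*

*The same characterization holds for the constraint $Ay\le x$.*

Both conditions can be checked in polynomial time. The proof needs the following local-to-global property.

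**Lemma 6.** *The column space of a non-negative matrix is a sublattice if no $3\times2$ submatrix has pairwise linearly independent rows. For a matrix with two columns the converse also holds.*

*Proof of Theorem 2:* By Proposition 1, the constraint $Ay=x$ is $G$-preserving exactly when $AV$ is a sublattice for every $G$-subspace $V$. The faces of $\{Ay\le x\}$ correspond to the sets $I$ of binding rows, and give the spaces $\{\xi:\xi_I\in A_IV\}$. Coordinate projections of sublattices are sublattices, so the two constraints lead to the same condition.

Apply Lemma 6 to the images of the bundles that span $V$. It shows that preservation fails exactly when there are bundles $u,v$ with disjoint supports such that $[Au,Av]$ has three pairwise independent rows. The minor of this matrix in rows $i,j$ is

$$\sum_{k,l}u_kv_l\,(a_{ik}a_{jl}-a_{il}a_{jk}).$$

For fixed supports, this is a nonzero polynomial in the weights exactly when the supports distinguish $i$ and $j$. A product of three nonzero polynomials cannot vanish on an open orthant. So preservation fails exactly when two disjoint connected vertex sets distinguish all pairs among some three rows.

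Enlarging the two sets keeps this property. If they lie in different components, we may enlarge them to those components, and this case is the failure of (i). If they lie in one component $K$, we may add neighbors one at a time until they partition $K$ into two connected parts.

A partition of $K$ distinguishes rows $i,j$ exactly when these rows are independent on $K$ and both parts meet $S_i\cup S_j$. Necessity is clear. For sufficiency, restrict the columns to these two rows. If each nonzero column in one part were parallel to each nonzero column in the other, all would be parallel.

Thus the partition distinguishes all three pairs exactly when the rows are pairwise independent on $K$ and each part meets at least two of the three supports. In that case some support $S_i$ meets both parts, and each part contains a path from $S_i$ to $S_j\cup S_h$. Conversely, two vertex-disjoint paths of this kind can be enlarged to such a partition. By Menger's theorem (Diestel 2017, Theorem 3.3.1), two disjoint paths between two vertex sets exist exactly when no single vertex meets all paths between them. So this case is the failure of (ii). □

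**Remark 3.** Theorem 2 extends to real matrices as follows. For each component $K$, preservation requires that

> the columns in $K$ are all non-negative, or all non-positive, or all multiples of one non-negative vector.

Indeed, $Au$ must lie in $\mathbb R^m_+\cup\mathbb R^m_-$ for every bundle $u$ with support $K$, and Lemma 1(d) applies to the cone generated by these columns. When the requirement holds, $A$ is $G$-preserving if and only if the matrix $[|a_{ik}|]$ is. This follows from Lemma 6, because the two matrices give the same two-dimensional spaces $\operatorname{span}(Au,Av)$.

**Corollary 1.** *Let $A\ge0$. Then $f$ in (1) is supermodular for every concave supermodular $g$ if and only if the rows of $A$ lie on at most two rays, or each row has at most one nonzero entry.*

*Proof:* The graph is complete, so only (ii) matters. It is void if the rows lie on two rays. Otherwise each nonzero row $i$ belongs to a pairwise independent triple $i,j,h$, and independence gives $|S_j\cup S_h|\ge2$. In a complete graph, one vertex then meets all the paths in (ii) exactly when $|S_i|=1$. □

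So for unrestricted objectives and $A\ge0$, the theorems of Topkis and of Chen et al. (2013) exhaust problem (1), up to proportional rows. Any further guarantee needs information about the objective.

**Corollary 2.** *Let $G_1,\dots,G_N$ be graphs on $\{1,\dots,m\}$. The function*

$$f(x)=\sup\Big\{\sum_s f_s(y^s):\sum_s y^s=x\Big\}$$

*is supermodular for all $f_s\in\mathcal C_{G_s}$ if and only if the following holds. Whenever components $K,\tilde K$ of two of the graphs intersect, either one of them is a single vertex, or $K=\tilde K$ and $|K|=2$.*

*Proof:* Apply Theorem 2 to $A=[I,\dots,I]$ and the disjoint union of the graphs. Condition (ii) holds because each row has at most one nonzero entry in each component. Two components distinguish all pairs in a triple exactly when the triple lies in $K\cup\tilde K$ and has at most one element in each of $K\setminus\tilde K$ and $\tilde K\setminus K$. The stated condition says that there is no such triple. □

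When $f$ is not supermodular, particular pairs of parameters may still have a definite relation. Call $x_i$ and $x_j$ *complements* if $f$ is supermodular in $(x_i,x_j)$ for all values of the other parameters. Call them *substitutes* if it is supermodular in $(x_i,-x_j)$. Let $A_{-i}$ be $A$ without row $i$.

**Theorem 3.** *Let $A$ be a real $m\times n$ matrix of rank $m\ge2$, and let $i\ne j$. In problem (1), $x_i$ and $x_j$ are complements for every $g\in\mathcal C_G$ if and only if*

$$(-1)^{i+j}\det(A_{-i}U)\det(A_{-j}U)\le0\tag{3}$$

*for every $n\times(m-1)$ matrix $U$ whose columns are bundles with disjoint supports. The reverse inequality characterizes substitutes.*

*Proof:* Put $p_k=(-1)^k\det(A_{-k}U)$. If $AU$ has rank $m-1$, its column space is $p^\perp$. Otherwise $p=0$. Inequality (3) says that $p_ip_j\le0$.

Fixing the other parameters gives an affine constraint in $(x_i,x_j,y)$. For its direction space $L$, the space $L(V)$ is the intersection of $AV$ with the $(i,j)$ coordinate plane. If $p_ip_j>0$ and $V$ is the column space of $U$, this intersection is a falling line. So (3) is necessary by Proposition 1.

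For sufficiency, Proposition 1 lets us assume that $g$ is a test function. Then $f$ is finite, continuous and polyhedral on $\mathbb R^m$. By Lemma 3, each cell of dimension $m-1$ is parallel to some $AV$. Selecting $m-1$ of the bundles that span $V$, with independent images, shows that its normal satisfies $p_ip_j\le0$.

Take a translate of the $(i,j)$ coordinate plane that lies in the affine hull of no such cell. These translates are dense. Let $\Gamma$ be a one-dimensional cell of the restriction of $f$ to this plane. The restriction is not affine near any point of $\Gamma$, so $\Gamma$ is covered by the $(m-1)$-dimensional cells of $f$. One of them contains a segment of $\Gamma$. Its normal has $(p_i,p_j)\ne0$ by the choice of the plane, so $\operatorname{dir}\Gamma=(p_i,p_j)^\perp$ is a sublattice. By Lemma 2 the restriction is supermodular, and continuity extends this to all translates.

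For substitutes, change the sign of row $j$. □

**Corollary 3.** *Let $G$ be the path $1,2,\dots,n$. Suppose $A$ has rank $m\ge2$ and all its minors of order $m-1$ are non-negative. Then for every $g\in\mathcal C_G$ and $i\neq j$, the parameters $x_i,x_j$ are complements if $i-j$ is odd and substitutes if $i-j$ is even.*

*Proof:* The supports of the columns of $U$ are disjoint intervals. Order them from left to right, which does not change the product in (3). All maximal minors of $U$ are then non-negative. The Cauchy–Binet formula gives $\det(A_{-k}U)\ge0$ for every $k$. □

For strictly concave quadratic $g$ on $\mathbb R^n$, this sign pattern also follows from the classical total positivity of Green's matrices (Karlin 1968). Corollary 3 needs no smoothness, and it allows convex lattice constraints on consecutive decisions.

**Example 1 (three is best possible).** Let

$$P=\{(x,y):y_1\le x_1,\ y_2\le x_2,\ y_3+y_4\le0\}.$$

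A face on which one of the first two constraints is slack is of type (b). The face on which exactly the first two bind is of type (c). So all faces of codimension at most two pass the test. Yet $g(y)=\min(y_1,y_3)+\min(y_2,y_4)$ gives $f(x)=\min(x_1+x_2,0)$, and

$$f(1,-1)+f(-1,1)=0>-2=f(1,1)+f(-1,-1).$$

The same $f$ results if all three constraints are equalities. That system has the form $Ay=Bx$ with $B'A\ge0$ and $B'B=I$. Hence Proposition 2 in the manuscript version of Chen et al. (2013) needs a further hypothesis. Theorem 1 gives the exact condition for such systems.

**Example 2 (the right-hand side matters).** For any $a\ne0$, let

$$P=\{(x,y):x\ge0,\ x_1-2x_2\le a'y\le2x_1-x_2\}.$$

Faces on which some $x_i$ vanishes are of type (a). They include the face on which both bounds on $a'y$ bind. Each other face has $((2,1),0)$ or $((1,2),0)$ as a direction, so it is of type (b). Thus $P$ is preserving. If $x\ge0$ is replaced by $x\ge(-1,-1)$, the face on which both bounds bind projects onto a falling segment, and preservation fails. So the coefficient matrices alone cannot decide whether a given polyhedron is preserving.

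## 3. Applications

We apply Theorem 1 to a capacity model and Corollary 3 to a production model. Both allow any number of parameters.

### 3.1. Capacity expansion within given ranges

A firm runs $n$ activities at levels $0\le y\le\bar y$, where $\bar y>0$, and earns a concave supermodular profit $g(y)$. The activities use the amounts $Ay$ of $m$ resources, where $A\ge0$. The firm owns capacities $\underline x>0$ and may expand them up to $\bar x>\underline x$. Strict inequalities between vectors are componentwise. The value of a capacity vector is given by (2) with

$$P=\{(x,y):Ay\le x,\ 0\le y\le\bar y,\ \underline x\le x\le\bar x\}.$$

A *plan* is a vector $0\le y\le\bar y$ with $Ay\le\bar x$. It *stretches* resource $i$ if $(Ay)_i>\underline x_i$.

**Proposition 2.** *If no plan stretches three resources, then $P$ is preserving. The converse holds if every row of $A$ has at least two positive entries and every three rows are linearly independent.*

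*Proof:* Here $\pi(P)=[\underline x,\bar x]$. Fix $i<j$, a face $F$ and a point $(x,y)\in\operatorname{ri}F$. If $x_i$ or $x_j$ is at a bound, then $L_F^{ij}$ is of type (a). If neither is, and resource $i$ or $j$ is slack, it is of type (b).

In the remaining case $y$ stretches $i$ and $j$, hence no other resource, and so $Ay<\bar x$. If a third resource $h$ binds, then $(Ay)_h=\underline x_h$. Every activity that uses $h$ is then at its upper bound, since otherwise raising it slightly would stretch three resources. So resource $h$ adds no condition on $L_F^{ij}$. This space is therefore of type (c), with $W$ a coordinate subspace, and Theorem 1 applies.

For the converse, let $y$ stretch $i,j,h$. Moving slightly toward a small positive plan, we may assume $0<y<\bar y$ and $Ay<\bar x$. Choose $\underline x<x<\bar x$ with $x\ge Ay$ so that exactly these three resources bind. For the corresponding face, $L_F^{ij}$ is the graph of a map from $W=\{\eta:(A\eta)_h=0\}$ onto $\mathbb R^2$. By Lemma 1(b), $W$ is not a sublattice, so $L_F^{ij}$ is not admissible. □

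### 3.2. Production smoothing with quotas

Days $1,\dots,n$ are divided into $m\ge2$ consecutive nonempty periods, and total output in period $i$ must equal a quota $x_i$. Daily outputs satisfy $0\le y\le\bar y$, with $\bar y$ finite. The profit is

$$g(y)=\sum_{k=1}^n r_k(y_k)-\sum_{k=1}^{n-1}c_k(y_{k+1}-y_k),$$

where the $r_k$ are concave and the adjustment costs $c_k$ are convex, all finite on $\mathbb R$.

**Proposition 3.** *(a) Quotas an odd number of periods apart are complements, and quotas an even number of periods apart are substitutes.*

*(b) Suppose the $r_k$ are strictly concave. Fix a nonempty proper initial segment of period $t$, and let $s(x)$ be the optimal output on it. Over feasible quotas, $s(x)$ is nondecreasing in $x_t,x_{t+2},\dots$ and in $x_{t-1},x_{t-3},\dots$. It is nonincreasing in the other quotas.*

*Proof:* (a) The objective, with the bounds included, is in $\mathcal C_G$ for the path $G$. The matrix $A$ has rank $m$, and each square submatrix is singular or an identity matrix. So Corollary 3 applies.

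(b) Insert the indicator of the segment as a new row just before row $t$, with parameter $s$. The enlarged matrix comes from the matrix of a partition into $m+1$ periods by adding one row to the next. It therefore has full row rank and non-negative minors. By Corollary 3, in its value function $\hat f$ the parameter $s$ is a complement of the listed quotas and a substitute for the others. Also $s(x)$ is the unique maximizer of $\hat f(x,\cdot)$.

Let $\tilde x$ arise from $x$ by raising a listed quota, and suppose $s(\tilde x)<s(x)$. Then

$$\hat f(x,s(\tilde x))+\hat f(\tilde x,s(x))\ge f(x)+f(\tilde x),$$

which contradicts uniqueness. The argument for substitutes is the same with $-s$ in place of $s$. □

## 4. Conclusion

For concave supermodular objectives, preservation under polyhedral constraints is decided by pairs of parameters and faces of codimension at most three, once the parameter set is made full-dimensional. For the constraint $Ay=x$ we have also found the exact condition for each interaction graph and, under full row rank, for each pair of parameters. All necessity statements concern a guarantee over a whole class of objectives. A particular objective may have a supermodular value function when the conditions fail.

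We leave two questions open. One is the complexity of checking (3), or Proposition 1(iii), for a general graph. The other is whether Theorem 1 has an equally explicit counterpart for convex constraint sets that are not polyhedral.

## Appendix

### Proof of Lemma 1

(a) Every subspace is spanned by its nonzero vectors of minimal support. In a linear sublattice these can be taken non-negative, by passing to positive or negative parts. Two of them with intersecting supports have a nonzero meet, so they have the same support and are proportional. This gives a non-negative basis with disjoint supports.

Such a basis gives the non-negative projection matrix $\Pi=\sum vv'/\|v\|^2$.

Finally, let $\Pi\ge0$ and $\Pi w=w$. Then $\Pi|w|\ge|w|$. Since $\Pi$ does not increase norms, $\Pi|w|=|w|$. So the subspace is closed under absolute values and is a sublattice.

(b) Apply (a) to $\Pi=I-pp'/\|p\|^2$.

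(c) For $x\in\operatorname{ri}C$, $d\in\operatorname{dir}C$ and small $\varepsilon>0$, we have $x+\varepsilon d^+=x\vee(x+\varepsilon d)\in C$.

(d) The set stays connected when the origin is removed, while the two orthants become separated. □

### Proof of Lemma 2

The cells are the projections of the non-vertical faces of the hypograph of $f$. They form a finite polyhedral subdivision of its domain, and $f$ is affine on each. If $f$ is supermodular, each cell is the set of maximizers of a supermodular function. It is therefore a sublattice, and Lemma 1(c) applies.

For the converse, let $\varepsilon>0$ and

$$f_\varepsilon(x)=\max_z\Big\{f(z)-\frac{\|x-z\|^2}{2\varepsilon}\Big\}.$$

The maximizer $z(x)$ is unique and continuous, $\nabla f_\varepsilon(x)=(z(x)-x)/\varepsilon$, and $f_\varepsilon\to f$ pointwise as $\varepsilon\downarrow0$ (Rockafellar and Wets 1998, Theorems 1.25 and 2.26).

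The point $z(x)$ lies in the relative interior of some cell $\Gamma$. The first-order condition along $\Gamma$ gives $z(x)=\Pi_\Gamma x+b_\Gamma$, where $\Pi_\Gamma$ is the projection onto $\operatorname{dir}\Gamma$ and $b_\Gamma$ does not depend on $x$. By Lemma 1(a), $\Pi_\Gamma\ge0$.

So $z_i$, as a function of $x_j$, is a continuous selection from finitely many nondecreasing affine functions. It is therefore nondecreasing. Hence $\partial f_\varepsilon/\partial x_i$ is nondecreasing in $x_j$ for $j\ne i$. Thus $f_\varepsilon$ is supermodular on $\mathbb R^m$, and so is its limit $f$.

If the domain has an interior point, each cell $\Gamma$ of dimension less than $m$ is a face of an $m$-dimensional cell. Then $\operatorname{dir}\Gamma$ is the intersection of the direction spaces of the facets of that cell that contain $\Gamma$. An intersection of sublattices is a sublattice. □

### Proof of Lemma 3

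We first note that the $G$-subspaces are exactly the common zero sets of finite families of $G$-forms. Indeed, the edges used by a family divide the vertices into connected pieces. On each piece, the solutions are either only zero or the multiples of one positive vector. Conversely, a $G$-subspace is cut out by the forms $y_k$ for $k$ outside all its bundles, and the forms $y_k-(u_k/u_l)y_l$ for edges $kl$ inside the support of a bundle $u$.

For a test function, the supremum in (2) is attained at every $x\in\pi(P)$. The hypograph of $f$ is then a projection of a polyhedron, which gives the first assertion. Each cell equals $\pi(\Omega)$ for some

$$\Omega=\arg\max\{g(y)-p'x:(x,y)\in P\}.$$

Take $(x^0,y^0)\in\operatorname{ri}\Omega$. Let $F$ be the face with this point in its relative interior. Let $V$ be the common zero set of those forms $w_t'y$ for which $\phi_t$ has a kink at $w_t'y^0$.

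A short segment centered at $(x^0,y^0)$ lies in $\Omega$ exactly when it lies in $P$ and the objective is affine on it. A sum of concave functions is affine only if each term is. Therefore

$$\operatorname{dir}\Omega=L_F\cap(\mathbb R^m\times V),\qquad \operatorname{dir}\pi(\Omega)=L_F(V).\tag{4}$$

For the converse we use a penalty. Let $V$ be the common zero set of $G$-forms $w_t'y$, and let $B=\prod_kB_k$ be a compact box containing a point $y^0$. For $c\in\mathbb R^n$ and $M>\max_k|c_k|$, put

$$g_M(y)=c'y-M\Big(\sum_t|w_t'(y-y^0)|+\sum_k\operatorname{dist}(y_k,B_k)\Big).\tag{5}$$

This is a test function, and the penalty vanishes exactly on $R=(y^0+V)\cap B$.

Given $F$ and $V$, choose $c,p$ so that $F$ is the set of maximizers of $c'y-p'x$ on $P$. Take $(x^0,y^0)\in\operatorname{ri}F$ and a box with $y^0$ in its interior. For $g=g_M$ we get $\Omega=F\cap(\mathbb R^m\times R)$, and (4) holds again. □

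### Proof of Proposition 1

Clearly (i) implies (ii). Lemmas 2 and 3 show that (ii) and (iii) are equivalent. We derive (i) from (ii) through an exchange property. For the complete graph, this is the kind of condition used by Chen et al. (2021); see also Dziewulski and Quah (2024) for linear objectives. The last step combines concavity and supermodularity as in Quah (2007) and Chen et al. (2013).

Let $(x,y),(\tilde x,\tilde y)\in P$ and $d=\tilde y-y$. Consider the two subgraphs induced by $\{k:d_k>0\}$ and $\{k:d_k<0\}$. Write $d=\sum_sd^s$, where the $d^s$ are the restrictions of $d$ to their components. These vectors span a $G$-subspace $V$, and

$$R=(y+V)\cap[y\wedge\tilde y,\,y\vee\tilde y]=\Big\{y+\sum_s\lambda_sd^s:0\le\lambda_s\le1\Big\}.$$

Put $R(z)=\{w\in R:(z,w)\in P\}$. Let $f_M$ be the value function of the test function (5) for this $R$.

As $M\to\infty$, $f_M(z)$ decreases to $\max\{c'w:w\in R(z)\}$, which is read as $-\infty$ if $R(z)$ is empty. To see this, suppose $f_M(z)\ge\gamma$ for all large $M$. The sets $\{w:(z,w)\in P,\ g_M(w)\ge\gamma\}$ are then nested, compact and nonempty. A common point lies in $R(z)$ and satisfies $c'w\ge\gamma$. The opposite bound is immediate.

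Since $y,\tilde y\in R$, the supermodularity of $f_M$ gives in the limit

$$c'(y+\tilde y)\le\max_{w\in R(x\vee\tilde x)}c'w+\max_{w\in R(x\wedge\tilde x)}c'w\qquad\text{for all }c.$$

So both compact convex sets on the right are nonempty, and by separation their sum contains $y+\tilde y$. Hence there is $\delta=\sum_s\lambda_sd^s$, with $0\le\lambda_s\le1$, such that

$$(x\vee\tilde x,\ y+\delta)\in P,\qquad(x\wedge\tilde x,\ \tilde y-\delta)\in P.\tag{6}$$

Now let $g\in\mathcal C_G$ be finite at $y$ and $\tilde y$. Take one of its terms, and restrict all vectors to the clique of that term. The positive coordinates of $d$ in a clique belong to one component, and so do the negative ones. On the clique, therefore, $\delta=\alpha d^+-\beta d^-$ with $\alpha,\beta\in[0,1]$. If $\alpha\ge\beta$, then

$$y+\delta=(1-\alpha)y+\beta\tilde y+(\alpha-\beta)(y\vee\tilde y),$$

$$\tilde y-\delta=(1-\alpha)\tilde y+\beta y+(\alpha-\beta)(y\wedge\tilde y).$$

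If $\alpha<\beta$, the same identities hold after exchanging $\alpha$ with $\beta$ and $\vee$ with $\wedge$ on the right. Apply concavity and then supermodularity to the term, and sum over the terms. Together with (6), this yields

$$g(y)+g(\tilde y)\le g(y+\delta)+g(\tilde y-\delta)\le f(x\vee\tilde x)+f(x\wedge\tilde x).$$

Taking the supremum over $y$ and $\tilde y$ proves (i). □

### Proof of Lemma 4

Let $L$ be admissible. In type (a), $L(V)$ lies in a line spanned by a non-negative vector. In type (b), it contains a nonzero non-negative vector. In type (c), it equals $T(V\cap W)$, which is spanned by non-negative vectors by Lemma 1(a). In no case is it a falling line.

Conversely, suppose every $L(V)$ is a sublattice and $L$ is of neither type (a) nor type (b). Then $L(\mathbb R^n)=\mathbb R^2$ and $L(\{0\})=\{0\}$. So $L$ is the graph of a linear map $T$ from a subspace $W$ onto $\mathbb R^2$. The set

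$$\Omega=\{w\in W:(Tw)_1>0>(Tw)_2\}$$

is nonempty, convex and open in $W$. For $w\in\Omega$, take $V=\operatorname{span}(w^+,w^-)$. The sublattice $T(V\cap W)$ contains $Tw$, so it is $\mathbb R^2$. Hence $\dim(V\cap W)=2$, that is,

$$w^+\text{ and }w^-\text{ are nonzero elements of }W\quad\text{for all }w\in\Omega.\tag{7}$$

We show that $W$ is a sublattice. Ignore the coordinates that vanish identically on $W$. For a set $I$ of coordinates, let $w_I$ be $w$ with the other coordinates set to zero. Call $I$ *splitting* if $w_I\in W$ for all $w\in W$. Splitting sets are closed under complements and intersections. So the minimal nonempty ones partition the coordinates into blocks $J$, and $W$ is the direct sum of the spaces $W_J=\{w_J:w\in W\}$.

Let $w\in\Omega$ have no zero coordinate, and let $I=\{k:w_k>0\}$. By (7), $v_I=v^+\in W$ for all $v\in W$ near $w$. By linearity $I$ is splitting. Thus $w_J\ge0$ or $w_J\le0$ for each block $J$. Such $w$ are dense in $\Omega$, so this alternative holds for every $w\in\Omega$.

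Suppose $\dim W_J\ge2$. By Lemma 1(d), the set $\{w_J:w\in\Omega\}$ lies in one orthant, so it contains no line. Since $\Omega+\ker T=\Omega$, the map $w\mapsto w_J$ vanishes on $\ker T$. Its kernel has codimension at least two in $W$, and therefore equals $\ker T$. Then $Tw_J=Tw$, so $w_J\in\Omega$ for $w\in\Omega$. As $w_J$ has only one sign, this contradicts (7).

Hence each $W_J$ is a line spanned by a non-negative vector, and $W$ is a sublattice. By (7), neither $\Omega$ nor $-\Omega$ contains a non-negative vector. So the two-dimensional convex cone $T(W\cap\mathbb R^n_+)$ lies in $\mathbb R^2_+\cup\mathbb R^2_-$, and by Lemma 1(d) in one of these quadrants. Since $\Pi_W\ge0$, the matrix $T\Pi_W$ is non-negative or non-positive. It agrees with $T$ on $W$, so $L$ is of type (c). □

### Proof of Lemma 5

We use the following fact. If the dimension of a polyhedron exceeds that of its lineality space by at least two, then it has two non-parallel facets. This holds because the facet normals span the orthogonal complement of the lineality space within the direction space. The direction spaces of two such facets add up to that of the polyhedron.

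Suppose $L$ is not admissible. By Lemma 4, some $L(V)$ is a falling line $\ell$. Then $L(\{0\})\subset\ell\subset\pi(L)$.

Let $N$ be the polar cone of $C$. It spans $L^\perp$ and has lineality space $C^\perp$, so $\dim N\ge\dim C^\perp+4$. By polarity, each proper face of $N$ spans $\tilde L^\perp$, where $\tilde L\supset L$ is the span of a face of $C$ other than $L$. Each such $\tilde L$ is admissible. For any subspace $\tilde L$ we also have

$$\pi(\tilde L^\perp)=\tilde L(\{0\})^\perp.\tag{8}$$

*Case 1: $L(\{0\})=\ell$.* By (8), $\pi(N)$ spans the line $\ell^\perp$. Two facets of $N$ together span $L^\perp$, so the projection of one of them also spans $\ell^\perp$. The corresponding admissible space has $\tilde L(\{0\})=\ell$. This contradicts Lemma 4.

*Case 2: $L(\{0\})=\{0\}$.* Now $L$ is the graph of a linear map on a subspace $W$, and $L^\perp\cap\ker\pi=\{0\}\times W^\perp$. By (8), $\pi(N)$ is two-dimensional. Choose $q$ in its interior, outside every projection of a face of $N$ that has dimension at most one. Put

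$$Q=N\cap\pi^{-1}(q).$$

Since $\pi(\operatorname{ri}N)=\operatorname{ri}\pi(N)$, the polyhedron $Q$ meets $\operatorname{ri}N$. Hence $\operatorname{dir}Q=\{0\}\times W^\perp$ and $\dim Q=\dim N-2\ge\dim C^\perp+2$. The lineality space of $Q$ lies in $C^\perp$. So $Q$ has two non-parallel facets $Q_1,Q_2$.

For $s=1,2$, pick a point of $\operatorname{ri}Q_s$, and let $N_s$ be the face of $N$ with this point in its relative interior. Comparing the directions in which the point can move both ways inside $Q$ gives

$$\operatorname{dir}Q_s=\operatorname{span}N_s\cap\ker\pi.$$

In particular $N_s\ne N$. So $N_s$ spans $L_s^\perp$ for an admissible $L_s\supset L$.

The space $L_s$ is not of type (a), because $\pi(L_s)\supset\ell$. Since $q\in\pi(N_s)$, this projection is two-dimensional. By (8), $L_s(\{0\})=\{0\}$, so $L_s$ is not of type (b). It is therefore of type (c), with a linear sublattice $W_s$ and a matrix $T_s$. Then $\operatorname{dir}Q_s=\{0\}\times W_s^\perp$.

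The identity $\operatorname{dir}Q=\operatorname{dir}Q_1+\operatorname{dir}Q_2$ now gives $W=W_1\cap W_2$, which is a sublattice. Since $L\subset L_1$, we have $L=\{(T_1\eta,\eta):\eta\in W\}$. So $L$ is of type (c), a contradiction. □

### Proof of Lemma 6

Let $H$ be the matrix. If it has two columns and its column space is a sublattice, Lemma 1(a) shows that its rows lie on at most two lines. This proves the converse assertion.

For the main assertion, keep one row from each class of proportional nonzero rows, obtaining $\bar H$. Then $H=E\bar H$, where $E$ has non-negative columns with disjoint supports. It suffices to show that the rows of $\bar H$ are independent, for then $H$ and $E$ have the same column space.

Suppose they are not, and keep only a minimal dependent set of them. The hypothesis on $3\times2$ submatrices still holds. The linear relation among these rows has no zero coefficient, so the column space contains no unit vector.

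Consider two columns $u,v$ with intersecting supports. The pairs $(u_i,v_i)$ lie on at most two rays, one of which is strictly positive. So there are two possibilities:

- the supports are equal, and $v_i/u_i$ takes at most two values on them;
- one support is strictly inside the other, and the columns are proportional on the smaller one.

Let $S$ be a minimal support of a nonzero column. Then $|S|\ge2$. On $S$, every column is a multiple of a column with support $S$. So the rows in $S$ remain pairwise non-proportional if we keep only the columns with support $S$, as we now do.

Any two independent columns $u,v$ divide $S$ into the two level sets of $v/u$. The restriction of $u$ to either level set lies in the column space. Choose $u,v$ and a level set $J$ with $|J|$ as small as possible. Since the column space contains no unit vector, $|J|\ge2$. After positive rescaling of the rows and of $v$, we may assume

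$$u=1\text{ on }S,\qquad v=1\text{ on }J,\qquad v=\gamma\text{ on }S\setminus J,\qquad 0<\gamma\ne1.$$

The rows in $J$ are not proportional, so some column $w$ takes two values $a<b$ on $J$. The ratios $w/u$ and $w/v$ both take these two values, and hence no others. For $i\in S\setminus J$, both $w_i$ and $w_i/\gamma$ therefore lie in $\{a,b\}$. This forces $w_i=b$ if $\gamma>1$, and $w_i=a$ if $\gamma<1$.

So $w$ is constant on $S\setminus J$. The other level set of $w/u$ is then a nonempty proper subset of $J$, which contradicts the choice of $J$. □
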